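# A One-Inequality Convergence Proof for Variance Reduced Training with Stratified Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data fall into groups with similar gradients, one sample per group makes an inexpensive control variate. The optimizer SCott of Lu et al. (2021) is built on this idea, and its non-convex convergence rate depends only on the variance inside the groups. The existing proof imports a one-epoch estimate, whose derivation couples three quantities at a random stopping time. In this paper, we give a self-contained proof from a single one-step inequality, which is verified by completing one square. The proof uses no geometrization identity, no separate bound on the distance travelled, and no separate integrability argument. It keeps the algorithm, assumptions and step sizes, holds for any number of groups, and lowers the coefficient of the variance from 11 to the optimal value 1.

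## 1. Introduction

Forecasting models for traffic, electricity demand and exchange rates are trained on many time series whose patterns differ but recur. Lu et al. (2021) exploit this structure by splitting the training set $\mathcal D$ into $B$ strata. Their optimizer, SCott, computes a stratified gradient estimate at a snapshot, then uses it as the anchor for a geometrically distributed number of SVRG steps (Johnson & Zhang, 2013).

Their main result, Theorem 2, concerns $L$-smooth losses with initial gap $\Delta$. It states that if the variance bound $V$ of the anchor is $O(\epsilon^2)$, then SCott reaches $\mathbb E\|\nabla f\|\le\epsilon$ with

$$
O\left(\frac{\Delta L\,(BV)^{2/3}}{\epsilon^{10/3}}+\frac{\Delta L\,|\mathcal D|^{2/3}\,\mathbb I\{B=|\mathcal D|\}}{\epsilon^2}\right) \tag{1}
$$

stochastic gradients. There are two difficulties. The anchor error stays fixed during an epoch, so the steps are biased. The epoch also has unbounded length. The original proof passes both difficulties to a lemma quoted from earlier work.

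In this paper, we view an epoch as a sequence of coin tosses, each of which either stops it or takes one more step. We put the quantity to be bounded into a payoff $H$, collected on stopping, and exhibit a function $F\ge0$ with

$$
\mathbb P(\text{stop})\,H(x)+\mathbb P(\text{continue})\,\mathbb E F(x^+)\le F(x).
$$

The expected payoff is then at most the initial value of $F$, and this is the required one-epoch estimate.

The paper makes three contributions:

1. We prove the convergence theorem of SCott from this inequality. The only optimization fact we use is the quadratic upper bound for smooth functions.
2. We obtain a finite-time bound for every $B\ge1$, with the optimal coefficient on $V$.
3. We state the conventions implicit in the $O(\cdot)$ notation of (1), and show that (1) is false without them. Our bounds also cover the ranges in which (1) undercounts the cost.

**Notations.** Norms are Euclidean, and $\mathrm{Var}[X]=\mathbb E\|X-\mathbb EX\|^2$. A function $h$ is $L$-smooth if $\nabla h$ is $L$-Lipschitz. In that case $h(x+z)\le h(x)+\langle\nabla h(x),z\rangle+\frac L2\|z\|^2$.

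## 2. Related Work

**Geometric Epochs.** The estimate behind (1) is Lemma 4 of Lu et al. (2021), who cite Li & Li (2018) for it. It comes from the analysis of SCSG by Lei et al. (2017, Theorem 3.1), which builds on Lei & Jordan (2017). That analysis applies a summation-by-parts identity for geometric variables, known as geometrization, to three sequences: the objective, the squared displacement, and the inner product of the displacement with the anchor error. It then eliminates the cross terms among the resulting relations. Horváth et al. (2020) obtain a one-epoch bound of the same shape as ours, but for the recursive SARAH estimator, which SCott does not use.

**Potential Functions.** Adding a multiple of the squared distance from the snapshot to $f$ is due to Reddi et al. (2016), who use time-varying coefficients. The closest argument to ours is Theorem 5.1 of Qian et al. (2019). It uses a constant coefficient for loopless SVRG, in which a coin toss replaces the outer loop (Hofmann et al., 2015; Kovalev et al., 2020). That proof combines a second-moment lemma with a distance recursion containing a free Young parameter. It assumes an exact anchor and bounds an average over all steps, so it does not give (1).

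We borrow the form of their potential and the coin-toss viewpoint. Our addition is the pairing with a stopping payoff, which handles the bias and the random endpoint together. Iterating such an inequality is the standard verification argument of discounted dynamic programming.

**Short Analyses of Other Estimators.** Li & Li (2018) give a simple analysis with an inexact anchor and fixed epoch length, but it needs large inner mini-batches to reach the rate $\epsilon^{-10/3}$. The short proofs for SARAH (Nguyen et al., 2017) and PAGE (Li et al., 2021) concern recursive estimators. From those proofs we take the device of expanding the squared gradient error exactly instead of bounding an inner product.

## 3. Preliminaries

**Problem Statement.** We minimize $f=|\mathcal D|^{-1}\sum_{\xi\in\mathcal D}f_\xi$ over $\mathbb R^d$, where $\Delta=f(0)-\inf f<\infty$. The finite set $\mathcal D$ is partitioned into strata $\mathcal D_1,\dots,\mathcal D_B$ with weights $w_i=|\mathcal D_i|/|\mathcal D|$. With $\sigma_i^2$ a bound on the gradient variance in stratum $i$, put

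$$
V=\sum_{i=1}^Bw_i^2\sigma_i^2,\qquad p=\frac B{B+1},\qquad \alpha=\frac{c}{LB^{2/3}}\quad\left(0<c\le\tfrac14\right).
$$

These are the step sizes used in the proof of Lu et al. (2021).

**The SCott Optimizer.** Start from $y_0=0$. For $t=0,\dots,T-1$, do the following, with all draws independent.

1. Draw $\xi_i$ uniformly from each $\mathcal D_i$, and form the anchor $g=\sum_iw_i\nabla f_{\xi_i}(y_t)$.
2. Draw $K$ with $\mathbb P(K=k)=(1-p)p^k$ for $k\ge0$.
3. Set $x_0=y_t$. For $k=0,\dots,K-1$, draw $\xi$ uniformly from $\mathcal D$ and set
$$x_{k+1}=x_k-\alpha\big(\nabla f_\xi(x_k)-\nabla f_\xi(y_t)+g\big).$$
4. Set $y_{t+1}=x_K$.

As in the original analysis, the cost $N$ is the expected number of stochastic gradients. Since $\mathbb EK=B$, we have $N=3BT$.

The published pseudocode returns $\hat y$, drawn uniformly from $y_0,\dots,y_{T-1}$. The published one-epoch estimate controls the ends of epochs, which corresponds to returning $\tilde y$, drawn uniformly from $y_1,\dots,y_T$. We treat both outputs.

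## 4. Motivation

A solvable example shows how (1) has to be read.

**Motivation Example: A Quadratic with One Noisy Stratum.** Let $d=1$ and $f_\xi(x)=\frac L2(x-a)^2+s_\xi x$. Give each stratum two examples. Take $s_\xi=\pm B\sqrt V$ on the two examples of the first stratum, and $s_\xi=0$ elsewhere. Then $f(x)=\frac L2(x-a)^2$ and $|f'(0)|=\sqrt{2L\Delta}$. The anchor error $\zeta=g-f'(y_t)$ equals $\pm\sqrt V$ with a fair sign.

**(a) The constant in $V=O(\epsilon^2)$ matters.** Each step multiplies $f'(x_k)+\zeta$ by $1-\alpha L$. Hence

$$
f'(y_{t+1})=qf'(y_t)-(1-q)\zeta,\qquad q=(1-\alpha L)^K,\qquad \mathbb Eq=\frac1{1+cB^{1/3}}.
$$

Averaging over the independent sign of $\zeta$ gives

$$
\mathbb E|f'(y_{t+1})|\ge\frac{cB^{1/3}}{1+cB^{1/3}}\sqrt V. \tag{2}
$$

If $V=C\epsilon^2$ with $C>1$, then for large $a$ and $B$ neither output ever reaches accuracy $\epsilon$. We will allow every constant below 1. The original proof needs a constant below $1/11$.

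**(b) The first term of (1) presumes $V=\Omega(\epsilon^2)$.** If $\epsilon<\sqrt{2L\Delta}$, the optimizer must move, so $N\ge B$. Yet (1) tends to zero as $V\to0$. The original proof uses this lower bound on $V$ in its final substitution, $B=O(BV/\epsilon^2)$.

**(c) Formula (1) omits terms of lower order in $1/\epsilon$.** Besides $N\ge B$, the output $\hat y$ requires $N\ge B\sqrt{2L\Delta}/\epsilon$, because it selects $y_0$ with probability $1/T$. Both lower bounds also hold for singleton strata with all $s_\xi=0$. A cost of $O(\Delta LB^{2/3}/\epsilon^2)$ therefore requires $\epsilon^2=O(L\Delta B^{-1/3})$ for $\tilde y$, and $\epsilon^2=O(L\Delta B^{-2/3})$ for $\hat y$.

## 5. Convergence Analysis

We work under the same two assumptions as Lu et al. (2021).

**Assumption 1.** Every $f_\xi$ is $L$-smooth.

**Assumption 2.** For every $x$ and $i$, $\mathrm{Var}_{\xi\sim\mathcal D_i}[\nabla f_\xi(x)]\le\sigma_i^2$.

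**Theorem 1.** *Under Assumptions 1 and 2, for all $B,T\ge1$,*

$$
\mathbb E\|\nabla f(\tilde y)\|^2\le V+\frac{2L\Delta}{cB^{1/3}T}, \tag{3}
$$

$$
\mathbb E\|\nabla f(\hat y)\|\le\sqrt{V+\frac{2L\Delta}{cB^{1/3}T}}+\frac{\sqrt{2L\Delta}}T. \tag{4}
$$

*Fix $\kappa\in(0,1)$. For any $\epsilon>0$ with $V\le\kappa\epsilon^2$, a suitable $T$ makes the expected gradient norm of the output at most $\epsilon$, at cost*

$$
N=O\left(B+\frac{\Delta LB^{2/3}}{\epsilon^2}\right)\ \text{for }\tilde y,\qquad
N=O\left(B+\frac{B\sqrt{L\Delta}}{\epsilon}+\frac{\Delta LB^{2/3}}{\epsilon^2}\right)\ \text{for }\hat y. \tag{5}
$$

*The hidden constants depend only on $c$ and $\kappa$.*

Theorem 2 and Corollary 1 of Lu et al. (2021) follow, with the conventions of Section 4 written out.

**Corollary 1.** *Let $V\le\kappa\epsilon^2$, and suppose that $V=\Omega(\epsilon^2)$ or $B=|\mathcal D|$. Then the cost is bounded by (1), for $\hat y$ whenever $\epsilon^2\le L\Delta B^{-2/3}$, and for $\tilde y$ whenever $\epsilon^2\le L\Delta B^{-1/3}$. If the strata have a common size greater than one, this bound is*

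$$
O\left(\Delta L\Big(B^{-1}\sum\nolimits_i\sigma_i^2\Big)^{2/3}\epsilon^{-10/3}\right).
$$

Appendix A contains the complete proof.

**Remark 1: What the Proof Removes.** Lemma 1 replaces the three coupled relations of the SCSG analysis. It is written in terms of the mean update direction, so the anchor error and the true gradient both drop out. What remains is a quadratic form in two vectors with numerical coefficients. The distance recursion and Young parameter of the exact-anchor proof of Qian et al. (2019) are also unnecessary.

**Remark 2: No Integrability Condition.** Geometrization applies only to sequences that are integrable at time $K$ (Lei et al., 2017, Lemma A.2). Checking this takes work: the direct bound on $\|x_k-x_0\|$ grows like $(1+\alpha L)^k$, and $p(1+\alpha L)>1$ once $cB^{1/3}>1$. Our proof only discards a nonnegative remainder.

**Remark 3: Optimal Variance Dependency.** By (2) with $B\to\infty$, the coefficient of $V$ in (3) cannot be replaced by any constant below 1.

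**Remark 4: Other Samplers.** The strata enter only through $\mathbb E\|g-\nabla f(y_t)\|^2\le V$. Thus (3) and (4) hold for any anchor with this property, even a biased one. Inner mini-batches only reduce the variance in Lemma 1, so they are covered as well. A uniformly sampled anchor recovers the SCSG rate, and an exact anchor recovers the SVRG rate.

## 6. Conclusions

The convergence of SCott follows from one inequality comparing stopping an epoch with continuing it. This gives a short proof of the rate of Lu et al. (2021), together with its lower-order terms and the optimal variance coefficient. The argument relies on a constant stopping probability. It does not cover the data-dependent stopping rule that Lu et al. use in their experiments.

## References

- Hofmann, T., Lucchi, A., Lacoste-Julien, S., and McWilliams, B. Variance reduced stochastic gradient descent with neighbors. *NeurIPS*, 2015.
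- Horváth, S., Lei, L., Richtárik, P., and Jordan, M. I. Adaptivity of stochastic gradient methods for nonconvex optimization. arXiv:2002.05359, 2020.
- Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- Kovalev, D., Horváth, S., and Richtárik, P. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.
- Lei, L. and Jordan, M. I. Less than a single pass: Stochastically controlled stochastic gradient. *AISTATS*, 2017.
- Lei, L., Ju, C., Chen, J., and Jordan, M. I. Non-convex finite-sum optimization via SCSG methods. *NeurIPS*, 2017. arXiv:1706.09156.
- Li, Z. and Li, J. A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. *NeurIPS*, 2018.
- Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
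- Lu, Y., Park, Y., Chen, L., Wang, Y., De Sa, C., and Foster, D. Variance reduced training with stratified sampling for forecasting models. *ICML*, 2021. arXiv:2103.02062.
- Nguyen, L. M., Liu, J., Scheinberg, K., and Takáč, M. Stochastic recursive gradient algorithm for nonconvex optimization. arXiv:1705.07261, 2017.
- Qian, X., Qu, Z., and Richtárik, P. L-SVRG and L-Katyusha with arbitrary sampling. arXiv:1906.01481, 2019.
- Reddi, S. J., Hefny, A., Sra, S., Póczos, B., and Smola, A. Stochastic variance reduction for nonconvex optimization. *ICML*, 2016.

---

# Supplementary Materials

## A. Technical Proof

### A.1 Proof to Theorem 1

#### A.1.1 Main Proof

Subtract a constant so that $\inf f=0$. Fix an epoch and condition on its snapshot $y=y_t$ and its anchor $g$. Put $\zeta=g-\nabla f(y)$ and $\lambda=LB^{-1/3}$, and define the nonnegative functions

$$
H(x)=f(x)+\frac{\alpha B}2\|\nabla f(x)\|^2,\qquad
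F(x)=f(x)+\frac{\alpha B}2\|\zeta\|^2+\frac\lambda2\|x-y\|^2.
$$

Lemma 1 below shows that an inner step $x\mapsto x^+$ satisfies $(1-p)H(x)+p\,\mathbb EF(x^+)\le F(x)$.

Let the inner iteration run forever, independently of $K$. Each $x_k$ takes finitely many values. Applying the lemma $n$ times gives

$$
\sum_{k=0}^{n-1}(1-p)p^k\,\mathbb EH(x_k)+p^n\,\mathbb EF(x_n)\le F(y).
$$

Drop the last term on the left and let $n\to\infty$. This yields $\mathbb EH(x_K)\le F(y)$.

Given $y$ alone, $\zeta=\sum_iw_i\big(\nabla f_{\xi_i}(y)-\mathbb E\nabla f_{\xi_i}(y)\big)$ is a sum of independent centered vectors, so $\mathbb E\|\zeta\|^2\le V$. Taking full expectations,

$$
\mathbb Ef(y_{t+1})+\frac{\alpha B}2\,\mathbb E\|\nabla f(y_{t+1})\|^2\le\mathbb Ef(y_t)+\frac{\alpha B}2V.
$$

Since $f(y_0)=\Delta$, all terms are finite by induction. Summing over $t=0,\dots,T-1$ and using $f\ge0$ and $\alpha B=cB^{1/3}/L$ proves (3).

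For (4), smoothness gives $0\le f(-\nabla f(0)/L)\le\Delta-\|\nabla f(0)\|^2/(2L)$. So $y_0$ contributes at most $\sqrt{2L\Delta}/T$ to $\mathbb E\|\nabla f(\hat y)\|$. The other snapshots together contribute at most $\mathbb E\|\nabla f(\tilde y)\|$, which is bounded by (3) and Jensen's inequality.

For (5), put $\delta=(1-\sqrt\kappa)\epsilon/2$. Take the least positive integer $T\ge 2L\Delta/(cB^{1/3}\delta^2)$, requiring also $T\ge\sqrt{2L\Delta}/\delta$ in the case of $\hat y$. The expected gradient norm is then at most $\sqrt\kappa\,\epsilon+2\delta=\epsilon$, and $N=3BT$ gives (5). ∎

#### A.1.2 Technical Lemma

**Lemma 1.** *Fix $x\in\mathbb R^d$. Let $x^+=x-\alpha v$, where $v=\nabla f_\xi(x)-\nabla f_\xi(y)+g$ and $\xi$ is uniform on $\mathcal D$. Then*

$$
(1-p)H(x)+p\,\mathbb EF(x^+)\le F(x).
$$

*Proof.* Put $u=\mathbb Ev=\nabla f(x)+\zeta$ and $r=\lambda(x-y)$. The choices of $\alpha$ and $\lambda$ give

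$$
L\alpha\le\tfrac14,\qquad L^3\alpha\le\tfrac14\lambda^2,\qquad \alpha B\lambda\le\tfrac14.
$$

By Assumption 1,

$$
\mathbb E\|v\|^2=\|u\|^2+\mathrm{Var}[\nabla f_\xi(x)-\nabla f_\xi(y)]\le\|u\|^2+L^2\|x-y\|^2.
$$

Since $\lambda\le L$, the function $F$ is $2L$-smooth, and $\nabla F(x)=\nabla f(x)+r$. Therefore

$$
\frac{\mathbb EF(x^+)-F(x)}\alpha\le-\langle\nabla F(x),u\rangle+L\alpha\,\mathbb E\|v\|^2
\le-\langle\nabla f(x)+r,u\rangle+\tfrac14\|u\|^2+\tfrac14\|r\|^2. \tag{6}
$$

Substituting $\zeta=u-\nabla f(x)$ in the definition of $F$ gives

$$
\frac{H(x)-F(x)}{\alpha B}=\langle\nabla f(x),u\rangle-\tfrac12\|u\|^2-\frac{\|r\|^2}{2\alpha B\lambda}
\le\langle\nabla f(x),u\rangle-\tfrac12\|u\|^2-2\|r\|^2. \tag{7}
$$

The right-hand sides of (6) and (7) add up to

$$
-\left\|\tfrac12u+r\right\|^2-\tfrac34\|r\|^2\le0.
$$

Multiply the sum of the two inequalities by $\alpha p$ and use $p/B=1-p$. ∎

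### A.2 Proof to Corollary 1

In the stated ranges of $\epsilon$, the term $\Delta LB^{2/3}/\epsilon^2$ dominates the corresponding bound in (5). If $B=|\mathcal D|$, it is the second term of (1). If $V=\Omega(\epsilon^2)$, then $B^{2/3}=O\big((BV)^{2/3}\epsilon^{-4/3}\big)$, which gives the first term. For strata of equal size, $w_i=1/B$, so $BV=B^{-1}\sum_i\sigma_i^2$. ∎
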